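# What does the sorted death step compute? Worst-case bounds for the multiple birth-and-death detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The object detector of Descombes, Minlos and Zhizhina was justified by a theorem on simultaneous deaths. Its implementation instead removes discs one at a time, from the worst data score to the best, and cools geometrically. We study its output on a fixed finite image, with the stopping test switched off, as the cooling factor tends to one. This output need not minimize the energy. We estimate the worst ratio between the minimal energy and the expected energy of the output, over all generic score maps with a fixed upper bound and all image sizes, for discs of radius $r$ pixels. As $r\to\infty$, the ratio is $\exp(\Theta(\sqrt{\log r}))$ for the original linear overlap penalty. It is $(8\pi/\sqrt3+o(1))(\log r/\log\log r)^2$ when overlaps are forbidden. Without sorting it is at least of order $r^2$. A small change in the death step restores convergence to the global minima under the same schedule.

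**Key-words:** object extraction, birth-and-death dynamics, simulated annealing, approximation ratio.

## 1 Introduction

Descombes, Minlos and Zhizhina [1] extract objects from an image by minimizing an energy on configurations of discs. Each iteration of their method adds many discs at random and then removes some. Their convergence theorem concerns a chain in which all deaths are decided simultaneously, with a time step $\delta$ exponentially small in the inverse temperature $\beta$. The relation between these two parameters is studied further in [2]. Annealing for continuous-time spatial birth-and-death processes goes back to van Lieshout [3].

The program in Section 6.2 of [1] differs from that chain in two ways. It sorts the discs by their data term and examines them one after another, worst first. It also multiplies $\delta$ and $1/\beta$ by a constant factor at each iteration, so that $\delta$ is only polynomially small in $\beta$. Sorted death steps remain in use, see for example [4], but we know of no analysis of them. We ask what this program computes, and how much the sorting contributes.

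We switch off the stopping test and let the cooling factor tend to one on a fixed image with generic scores. We consider both the linear overlap penalty of [1] and the hard penalty which forbids overlaps. The results are as follows.

1) Every limit law of the output is stationary for an explicit zero-temperature jump process. A newborn disc can destroy correct detections before it is itself removed. As a result, three pixels suffice for the minimizer to be missed with probability at least $1/2$.

2) For the hard penalty, the algorithm forgets its past at a rate that does not depend on the temperature, the scores or the overlap graph. In particular the limit law is unique.

3) Let the disc radius $r$, in pixels, tend to infinity. The worst ratio between the optimal and the expected energy is $\exp(\Theta(\sqrt{\log r}))$ for the linear penalty, and is asymptotic to $(8\pi/\sqrt3)(\log r/\log\log r)^2$ for the hard penalty. With simultaneous or unsorted deaths it is at least of order $r^2$.

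4) If newborn discs are ignored until their turn comes, the same schedule outputs a global minimizer with probability tending to one. So the failure in 1) cannot be blamed on geometric cooling alone.

The worst case in 3) is over all finite images and all generic score maps with a fixed upper bound. The upper bounds therefore apply to any such data term. We do not claim that the score maps giving the lower bounds come from the particular contrast statistic of [1].

For the hard penalty, one sorted sweep at zero temperature is a Matérn type II thinning [5] with the scores as marks. The closest quantitative work we know is by Halldórsson and Konrad [6]. They analyse a one-round randomized algorithm for unweighted independent sets through the Caro–Wei bound. Powers of $\log n/\log\log n$ for geometric graphs, and examples built from cliques of geometrically varying sizes, appear there, and we borrow the latter device. Here the priorities are fixed by the image, the output is the stationary state of a non-reversible dynamics, and discs may overlap. We obtain the asymptotic constant for the hard penalty and a different order of growth for the linear one.

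## 2 Description of the model

### 2.1 Configurations and energy function

We take the diameter of a disc as the unit of length. The image is then a finite set of pixels $S\subset(2r)^{-1}\mathbb Z^2$. A configuration is a subset $\gamma\subset S$, whose elements we call discs.

Each pixel has a *score* $w_x\le\alpha$, where $\alpha>0$ is fixed throughout. In the notation of [1], $w_x=-\alpha H_1(x)$. The energy is
$$
H(\gamma)=-\sum_{x\in\gamma}w_x+\sum_{\{x,y\}\subset\gamma}\varphi(x,y),
$$
where $\varphi$ is one of two penalties:

- the *linear penalty* of [1], $\varphi(x,y)=\max(0,1-|x-y|)$;
- the *hard penalty*, equal to $+\infty$ if $|x-y|<1$ and to $0$ otherwise.

The *load* of $x$ in $\gamma$ is $\sum_{y\in\gamma\setminus x}\varphi(x,y)$. We write $E(x,\gamma)$ for the load minus $w_x$.

We assume throughout that some score is positive and that the scores are *generic*, meaning that $E(x,\gamma)\ne0$ for all $x$ and $\gamma$. We write $x\prec y$, and call $y$ *better* than $x$, if $w_x<w_y$. Ties are broken by a fixed order.

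### 2.2 Algorithm

A *birth map* is a function $b:S\to[1,10]$, and $b(U)=\sum_{x\in U}b_x$. The map used in [1] is an increasing affine function of the score. Let $z>0$ be a normalizing constant. An iteration with parameters $(\beta,\delta)$ has two steps.

- **Birth step.** Each pixel $x$ is proposed independently with probability $\delta zb_x$. It is added if it is not already present.
- **Death step.** The discs are examined from worst to best. The disc $x$ is removed with probability
$$
\frac{\delta e^{\beta E(x,\gamma)}}{1+\delta e^{\beta E(x,\gamma)}},\tag{1}
$$
where $\gamma$ is the configuration at that moment.

We start from any configuration of finite energy and use the schedule
$$
\delta_n=\delta_0q^n,\qquad \beta_n=\beta_0q^{-\kappa n},\qquad 0<q<1.\tag{2}
$$
The constants $\beta_0,\delta_0,\kappa>0$ are fixed, with $10z\delta_0<1$. Since $\sum\delta_n<\infty$, almost surely there are finitely many births and the configuration is eventually constant. Its final value is the *output*.

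The program of [1] also stops at the first iteration that changes nothing. We leave this test out, because as $q\to1$ it would end the run essentially at the initial temperature.

A *limit law* is a limit point of the law of the output as $q\uparrow1$.

## 3 The limit of slow cooling

Call $\gamma$ *stable* if the load of every $x\in\gamma$ is less than $w_x$. Every minimizer of $H$ is stable. Summing the loads shows that a stable configuration satisfies
$$
\tfrac12\sum_{x\in\gamma}w_x\le -H(\gamma)\le\sum_{x\in\gamma}w_x .\tag{3}
$$
For the hard penalty the second inequality is an equality.

The *cold sweep* $\Sigma$ examines the discs from worst to best and removes those whose current load exceeds their score. Loads only decrease during the sweep, so its result is stable. It leaves stable configurations unchanged. On stable configurations consider the generator
$$
(Lf)(\gamma)=\sum_{y\in S}b_y\,\big[f(\Sigma(\gamma\cup y))-f(\gamma)\big].
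$$
In this process each pixel $y$ has a Poisson clock of rate $b_y$. When the clock *rings*, $y$ is added and a cold sweep is performed.

**Theorem 1.** *For either penalty, every limit law is a stationary distribution of $L$.*

**Proof.** Let $e_0=\min|E(x,\gamma)|>0$. When $\delta_n\le1$, a decision made by (1) differs from the cold decision with probability at most $e^{-\beta_ne_0}/\delta_n$. This is $O(\delta_n^2)$, because $\beta_n=\beta_0(\delta_0/\delta_n)^\kappa$. Two or more proposals in one iteration also have probability $O(\delta_n^2)$.

Hence iteration $n$ ends in a stable configuration with probability $1-O(\delta_n^2)$. From stable configurations its kernel is
$$
I+z\delta_nL+O(\delta_n^2)=e^{z\delta_nL}+O(\delta_n^2).
$$
The implied constants do not depend on $q$.

Fix $T>0$, and let $n_0$ be the first index with $z\sum_{n>n_0}\delta_n\le T$. As $q\to1$, this sum tends to $T$ and $\sum_{n\ge n_0}\delta_n^2\to0$. Therefore any limit law $\pi$ can be written as $\nu_Te^{TL}$, with $\nu_T$ a probability measure on stable configurations.

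The state space is finite, so $e^{TL}$ converges as $T\to\infty$ to a matrix whose rows are stationary. Thus $\pi$ is stationary. $\square$

A cold sweep removes the pixels of negative score before it examines any other. Such pixels affect neither $L$ nor $\min H$. When studying $L$ we therefore assume that all scores are positive.

Put
$$
N(x)=\{y\succ x:\ \varphi(x,y)>w_x\}.
$$

**Lemma 1.** *For either penalty and every stationary distribution $\pi$ of $L$,*
$$
\pi(x\in\gamma)\le\frac{b_x}{b_x+b(N(x))}.\tag{4}
$$

**Proof.** A ring at $y\in N(x)$ removes $x$, since $y$ is still present when $x$ is examined. Only a ring at $x$ can add $x$. Stationarity gives $b(N(x))\,\pi(x\in\gamma)\le b_x\,\pi(x\notin\gamma)$. $\square$

**Example.** Take $r=3$, the radius used for trees in [1]. Let $x,y,u$ lie in this order on a row, three pixels apart, with scores $4c,3c,2c$ for a small $c>0$. For either penalty the unique minimizer is $\{x,u\}$, and $N(u)=\{y\}$. With the birth map of [1] we have $b_y\ge b_u$. So every limit law gives the minimizer probability at most $1/2$. Once $x$ is present, $y$ never survives a sweep, yet each proposal of $y$ deletes $u$.

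## 4 Loss of memory for the hard penalty

Let the penalty be hard, so that $N(x)$ is the set of better pixels overlapping $x$. When $x$ is examined, all worse discs overlapping it have been removed, and all better ones are still there. Hence $x$ survives exactly when two conditions hold:

- no pixel of $N(x)$ is occupied after the birth step;
- an independent coin with success probability $(1+\delta e^{-\beta w_x})^{-1}$ succeeds.

**Theorem 2.** *Let the penalty be hard. Take any schedule with $\beta_i\in(0,\infty]$ and $10z\delta_i\le1$, where $\beta_i=\infty$ means a cold sweep. Run two copies from configurations of finite energy, with the same proposals and coins. After $n$ iterations, the probability that they differ at a given pixel is at most*
$$
10\exp\Big(-z\sum_{i<n}\delta_i\Big).
$$

**Proof.** Let $D_x$ and $D_x'$ be the probabilities of a disagreement at $x$ before and after one iteration, and put $p_x=\delta zb_x$.

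If a pixel of $N(x)$ is proposed, then $x$ ends up absent in both copies. Suppose that none is proposed. If $x$ is proposed, a disagreement at $x$ requires an earlier disagreement in $N(x)$. If $x$ is not proposed, it requires an earlier disagreement at $x$, because a copy containing $x$ contains no pixel of $N(x)$. Therefore
$$
D_x'\le\prod_{y\in N(x)}(1-p_y)\,\Big[(1-p_x)D_x+p_x\sum_{y\in N(x)}D_y\Big].
$$
Suppose that $D_y\le cb_y$ for all $y$, and put $\sigma=\sum_{y\in N(x)}p_y$. Since $p_xb_y=b_xp_y$,
$$
D_x'\le cb_x\,e^{-\sigma}(1-p_x+\sigma)\le cb_x\,e^{-p_x}\le cb_x\,e^{-z\delta}.
$$
Initially we may take $c=1$, and the result follows by induction. $\square$

The proof uses no geometry, so it holds for any overlap graph. Apart from an event of small probability, the output is determined by a final stretch of the schedule with $z\sum\delta_i$ of order $\log|S|$. Whatever was found at higher temperatures is forgotten.

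Call $x$ a *peak* if $N(x)=\emptyset$.

**Corollary.** *For the hard penalty and positive scores, $L$ has a unique stationary distribution $\pi$, and the law of the output converges to it. It is a point mass if and only if every pixel is a peak or overlaps a peak. In that case it is carried by the set of peaks.*

**Proof.** For uniqueness, apply Theorem 2 with $\beta_i=\infty$ and a constant step tending to zero. Convergence then follows from Theorem 1.

Balancing arrivals and departures at $x$ gives
$$
\big(b_x+b(N(x))\big)\,\pi(x\in\gamma)=b_x\,\pi(\gamma\cap N(x)=\emptyset).
$$
So peaks are almost surely present, and the pixels overlapping them are absent. If any other pixels exist, let $x$ be the best of them. Then $N(x)$ is nonempty and almost surely unoccupied, which gives $0<\pi(x\in\gamma)<1$. $\square$

## 5 Quality of the output

A good disc can be destroyed, but this leaves another fairly good disc nearby. Clearing a large region therefore requires proposal rates that grow quickly with distance. That growth is limited, because a unit of area contains only about $4r^2$ pixels. Theorems 3 and 4 make this precise.

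**Theorem 3.** *Let the penalty be hard and let $\pi$ be stationary for $L$. For every pixel $x$ of positive score and every integer $D\ge1$,*
$$
\pi\big(\text{no }y\in\gamma\text{ has }y\succeq x\text{ and }|y-x|\le D\big)\le\frac2D\,\big(10(4rD+1)^2\big)^{1/D}.
$$

**Proof.** Put $U_j=\{y\succeq x:|y-x|\le j\}$, which is empty for $j<0$. Let $p$ be the probability to be bounded. Let $F_j$ be the event that $\gamma$ meets $U_j$ but not $U_{j-1}$.

A ring at $y$ deletes the worse discs overlapping $y$. It leaves $y$ present unless a better disc overlaps $y$, and it changes nothing else. For $0\le j<D$ we compare the stationary flows into and out of the set $\{\gamma\cap U_j\ne\emptyset\}$.

If $\gamma$ misses $U_D$, every ring in $U_j$ is accepted. So the inflow is at least $p\,b(U_j)$.

Now suppose that a ring at $y$ empties $U_j$. Then $y$ is better than a disc of $U_j$ which it overlaps, so $y\in U_{j+1}$. Also $y\notin U_{j-1}$, since otherwise $y$ or a better disc overlapping it would remain in $U_j$. All the discs deleted from $U_j$ overlap $y$, so none lies in $U_{j-2}$. Hence the outflow is at most $b(U_{j+1})\,\pi(F_{j-1}\cup F_j)$.

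The two flows are equal, and the events $F_j$ are disjoint. Summing over $j$ and using the arithmetic–geometric mean inequality gives
$$
2\ge p\sum_{j=0}^{D-1}\frac{b(U_j)}{b(U_{j+1})}\ge pD\Big(\frac{b(U_0)}{b(U_D)}\Big)^{1/D}.
$$
Finally, $b(U_0)\ge1$ and $b(U_D)\le10(4rD+1)^2$. $\square$

For the linear penalty, several worse discs can combine to remove a better one. The score may then deteriorate at each stage.

In a stable configuration, a set of diameter at most $1/2$ contains at most $2\alpha+1$ discs. A ball of radius $1$ is covered by $36$ such sets. So during any sweep of the process $L$, a ball of radius $1$ contains at most
$$
C=36(2\alpha+1)+1
$$
discs, including the newborn.

**Theorem 4.** *Let the penalty be linear and let $\pi$ be stationary for $L$. Let $x$ be a pixel of positive score and $m\ge1$ an integer. With $\pi$-probability at least $(10(12rm+1)^2)^{-1/m}$, some disc within distance $3m$ of $x$ has score at least $C^{-3m}w_x$.*

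**Proof.** Put
$$
U_j=\{y:\ |y-x|\le j,\ w_y\ge C^{-j}w_x\}.
$$
We first prove two facts about trajectories.

*(a) Just after a ring at $y\in U_j$, the configuration meets $U_{j+1}$.*

We may assume that $y$ is newly added and then removed. At its removal, some disc $u$ has $\varphi(y,u)>w_y/C$.

If $u\prec y$, then $u$ has already passed its examination in the presence of $y$, so $w_u>\varphi(y,u)$. If $u\succ y$, then $u$ is examined after $y$ has gone. The configuration is by then a subset of a stable one, so $u$ passes. In both cases $u$ remains and belongs to $U_{j+1}$.

*(b) If the configuration meets $U_j$ at time $t$, and no clock in $U_{j+2}$ rings during $(t,t']$, then it meets $U_{j+1}$ at time $t'$.*

Put $\theta=C^{-j-1}w_x$, and call a pixel *light* if its score is less than $\theta/C$. Every pixel within distance $j+2$ of $x$ that rings during $(t,t']$ is light.

When a non-light disc $v$ is examined, each light disc still present has already passed its own examination in the presence of $v$. It therefore contributes less than $\theta/C$ to the load of $v$. Together, the light discs contribute less than $\theta$.

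Let $y\in U_j$ be present at time $t$. If it survives until $t'$, we are done. Otherwise let $\gamma$ be the stable configuration just before the ring at which $y$ is removed. At the moment of removal, some disc $u$ has
$$
\varphi(y,u)>w_y/C\ge\theta .
$$
By the preceding paragraph $u$ is not light. So it is not the newborn, and $u\in\gamma$. Stability of $\gamma$ gives $w_u>\theta$, and thus $u\in U_{j+1}$.

From this moment until $t'$, all non-light discs overlapping $u$ belong to $\gamma\setminus y$. They contribute less than $w_u-\varphi(y,u)<w_u-\theta$ to its load. The light discs contribute less than $\theta$ whenever $u$ is examined. So $u$ survives until $t'$, which proves (b).

Now run the stationary process up to time $0$. There is an $i\in\{0,\dots,m-1\}$ with
$$
\frac{b(U_{3i})}{b(U_{3i+3})}\ge\Big(\frac{b(U_0)}{b(U_{3m})}\Big)^{1/m}\ge\big(10(12rm+1)^2\big)^{-1/m}.
$$
The left side is the probability that the last ring in $U_{3i+3}$ before time $0$ occurs in $U_{3i}$. On this event, (a) with $j=3i$ and (b) with $j=3i+1$ show that the configuration meets $U_{3i+2}\subset U_{3m}$ at time $0$. $\square$

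Both kinds of loss actually occur. Write $\ell=\log r/\log\log r$, and write $\langle H\rangle_\pi$ for the expected energy under $\pi$.

**Theorem 5.** *For each penalty and all large $r$, there is an image with generic scores in $(0,\alpha]$ such that, for every birth map and every stationary distribution $\pi$ of $L$:*

*1) for the hard penalty, $\ \min H/\langle H\rangle_\pi\ge(8\pi/\sqrt3-o(1))\,\ell^2$;*

*2) for the linear penalty, $\ \min H/\langle H\rangle_\pi\ge\exp(c_1\sqrt{\log r})$, where $c_1>0$ is a constant.*

The two constructions are given in Appendices A and B.

Let $R_{\rm hard}(r)$ and $R_{\rm lin}(r)$ be the suprema of $\min H/\langle H\rangle_\pi$ for the two penalties. They are taken over all finite images, all generic scores bounded above by $\alpha$, all birth maps and all limit laws $\pi$.

**Main theorem.** *Fix $\alpha>0$. As $r\to\infty$,*
$$
R_{\rm hard}(r)=\Big(\frac{8\pi}{\sqrt3}+o(1)\Big)\Big(\frac{\log r}{\log\log r}\Big)^2,
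\qquad
e^{c_1\sqrt{\log r}}\le R_{\rm lin}(r)\le e^{c_2\sqrt{\log r}},
$$
*where $c_1,c_2>0$ depend at most on $\alpha$. The same holds if only the birth map of [1] is allowed.*

**Proof.** By Theorem 1, limit laws are stationary. The lower bounds therefore follow from Theorem 5. For the upper bounds, let $\gamma^*$ be a minimizer.

*Hard penalty.* Fix $\varepsilon>0$ and take $D=\lceil(2+\varepsilon)\ell\rceil$. Then
$$
D=(\log r)^{1+o(1)},\qquad \big(10(4rD+1)^2\big)^{1/D}=(\log r)^{2/(2+\varepsilon)+o(1)}.
$$
So the bound in Theorem 3 tends to zero. Uniformly in the image and in $x\in\gamma^*$,
$$
\Big\langle\sum_{y\in\gamma,\ |y-x|\le D}w_y\Big\rangle_\pi\ge(1-o(1))\,w_x .
$$
Sum over $x\in\gamma^*$. By Thue's theorem on the densest packing of discs, a ball of radius $D$ contains at most $(2\pi/\sqrt3+o(1))D^2$ points at mutual distances at least $1$. Each $y$ is counted at most that many times. Hence
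$$
R_{\rm hard}(r)\le\big(2\pi/\sqrt3+o(1)\big)(2+\varepsilon)^2\ell^2,
$$
and $\varepsilon$ is arbitrary.

*Linear penalty.* Sum the estimate of Theorem 4 over $x\in\gamma^*$ in the same way. Since $\gamma^*$ is stable, each $y$ is counted $O(Cm^2)$ times. By (3),
$$
R_{\rm lin}(r)\le O(Cm^2)\,C^{3m}\big(10(12rm+1)^2\big)^{1/m}.
$$
Take $m=\lceil\sqrt{\log r}\rceil$. $\square$

## 6 Application to the choice of the death step

### 6.1 Death steps without sorting

Consider three alternatives to sorting: deciding all deaths simultaneously, examining the discs in a uniformly random order, or using an order fixed before the scores are seen. The proof of Theorem 1 applies to each, with the corresponding cold sweep.

**Theorem 6.** *For each of these death steps, for either penalty and under schedule (2), the worst ratio $\min H/\langle H\rangle_\pi$ is at least $cr^2$ for large $r$, where $c>0$ is a constant.*

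**Proof.** Let $S$ consist of the $n\ge\lfloor2r/3\rfloor^2$ pixels in a square of side $1/3$. All pair penalties exceed $1/2$. Give one pixel $x$ a positive score $w<\min(\alpha,1/2)$, and give the others scores in $(0,w/n)$. In the case of a fixed order, let $x$ be the pixel examined first.

A stable configuration has at most one disc. The disc $x$ arrives at rate at most $10$. A ring at any other pixel removes it with probability at least $1/2$. So $\pi(x\in\gamma)\le20/(n-1)$, and
$$
-\langle H\rangle_\pi\le \frac{21w}{n-1},\qquad -\min H=w. \qquad\square
$$

Sorting thus reduces the worst loss from at least order $r^2$ to less than any power of $r$.

### 6.2 A death step that finds the minima

Keep the birth step, the order of examination and formula (1). Make one change: *when computing $E(x,\gamma)$, leave out the newborn discs that have not yet been examined.*

This turns the iteration into a Gibbs sampler with an auxiliary variable, a standard device [7]. The cooling argument below is also elementary. We include it to locate the source of the failure.

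**Theorem 7.** *With this change, for either penalty and a fixed image, the output under schedule (2) minimizes $H$ with probability tending to one as $q\uparrow1$.*

**Proof.** Put
$$
m_\beta(\eta)=e^{-\beta(H(\eta)-\min H)}\prod_{x\in\eta}zb_x ,
$$
and let $Z_\beta$ be the total mass of $m_\beta$. Draw $\eta$ from $m_\beta/Z_\beta$, and let $\gamma\supset\eta$ be the result of the birth step. Given $\gamma$, the law of $\eta$ on subsets of $\gamma$ is proportional to $\delta^{-|\eta|}e^{-\beta H(\eta)}$.

Under this conditional law, the probability that $x$ is absent, given the state of the other pixels, is exactly (1). The modified sweep starts at $\eta$ and performs these conditional updates in an order determined by $\gamma$. So an iteration preserves $m_\beta$, whatever the value of $\delta$.

Fix $\beta_*>\beta_0$ and $\varepsilon>0$. Consider the kernel with parameters $\beta_*$ and $\delta_0(\beta_0/\beta_*)^{1/\kappa}$. It is irreducible and aperiodic on configurations of finite energy, because each of them can reach $\emptyset$, and be reached from $\emptyset$, in one step. So after some fixed number $n_*$ of steps, from any start, the law is at least $(1-\varepsilon)m_{\beta_*}/Z_{\beta_*}$.

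As $q\to1$, the first $n_*$ kernels of the schedule with $\beta_n\ge\beta_*$ converge to this kernel. For $q$ close to $1$, the law before the next iteration $n$ is therefore at least
$$
(1-2\varepsilon)\,m_{\beta_n}/Z_{\beta_*}.
$$
This lower bound persists at all later iterations. Indeed, iteration $n$ preserves $m_{\beta_n}$, and $m_{\beta_n}\ge m_{\beta_{n+1}}$.

On the set $M$ of minimizers, $m_\beta$ does not depend on $\beta$. So the output lies in $M$ with probability at least $(1-2\varepsilon)\,m_{\beta_*}(M)/Z_{\beta_*}$. Let $\beta_*\to\infty$ and $\varepsilon\to0$. $\square$

No rate of convergence is asserted here.

## 7 Conclusion

Under slow geometric cooling and without its stopping test, the sorted birth-and-death algorithm samples a stationary law of a zero-temperature process, and need not find a minimizer. Sorting nevertheless gives a guarantee that is independent of the size of the image. In the worst case over generic bounded scores, the energy is within a factor $\exp(\Theta(\sqrt{\log r}))$ of the optimum for the linear penalty. For the hard penalty the factor is $(8\pi/\sqrt3+o(1))(\log r/\log\log r)^2$. The loss comes from newborn discs acting on others before being examined, and it disappears in the limit when they are prevented from doing so.

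We have not determined the constant in the exponent for the linear penalty. It would also be useful to know how much the bounds improve for smooth score maps.

## Appendix A. Proof of Theorem 5 for the hard penalty

Fix $0<\varepsilon\le1/10$ and put
$$
D=\Big\lfloor\frac{2\ell}{1+41\varepsilon}\Big\rfloor,\qquad D'=\lceil10\varepsilon D\rceil,\qquad K_1=\lceil D\log D\rceil,\qquad K_2=D^4 .
$$

**A tree in the plane.** Place the root at the origin. From it draw $\lceil1/\varepsilon\rceil$ equally spaced straight *spokes*. Each spoke has $D$ further nodes, at spacing $1-3\varepsilon$.

Let $\Lambda$ be the part of a triangular lattice of spacing $1+2\varepsilon$ lying within distance $(1-3\varepsilon)D$ of the origin. Each point of $\Lambda$ is within $\pi\varepsilon D+1$ of a spoke node. For large $r$ we can join it to that node by its own *side path* of exactly $D'$ edges, each of length at most $1-3\varepsilon$. Paths may cross, and distinct nodes may have the same position. There are $O(D^3)$ nodes in all.

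**Pixels and scores.** To each node we assign a cluster of pixels within distance $\varepsilon$ of it.

- The $i$-th node of a spoke receives $K_1^{D-i}K_2^{D'}$ pixels. The root corresponds to $i=0$.
- The $i$-th node of a side path, $1\le i\le D'$, receives $K_2^{D'-i}$ pixels.

Since $D\log D=(2+o(1))\log r/(1+41\varepsilon)$, the total number of pixels is at most
$$
O(D^3)\,K_1^DK_2^{D'}=\exp\big((1+40\varepsilon+o(1))D\log D\big)=o(r^2).
$$
Each ball of radius $\varepsilon$ contains at least $\varepsilon^2r^2$ pixels for large $r$. So the clusters can be chosen disjoint. Let $S$ be their union. Choose distinct scores in $[(1-\varepsilon)\alpha,\alpha]$, decreasing with the depth in the tree.

**The output.** If $x$ belongs to a cluster other than the root, the whole parent cluster lies in $N(x)$. By Lemma 1, the expected number of discs in such a cluster is at most $10/K_1$ on a spoke and at most $10/K_2$ on a side path. The root cluster holds at most one disc. Hence
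$$
-\langle H\rangle_\pi\le\alpha\Big(1+\frac{10\lceil1/\varepsilon\rceil D}{K_1}+\frac{O(D^3)}{K_2}\Big)=\alpha\,(1+o(1)).
$$

**The optimum.** The single pixels at the ends of the side paths are at mutual distances at least $1$. Therefore
$$
-\min H\ge(1-\varepsilon)\alpha|\Lambda|=(1-\varepsilon)\alpha\Big(\frac{2\pi}{\sqrt3}+o(1)\Big)\Big(\frac{1-3\varepsilon}{1+2\varepsilon}\Big)^2D^2 .
$$
Divide the two estimates, and let $\varepsilon\to0$ sufficiently slowly with $r$. $\square$

## Appendix B. Proof of Theorem 5 for the linear penalty

We build a chain of layers with decreasing scores. In each layer a good disc is removed whenever two weaker discs happen to be present together. The weaker discs are rarely present, because proposals in the next layer delete them.

**Geometry.** Let $m$ be the largest integer with $2^{m(4m+3)}\le r$, and put $K=2^m$. Then $m\sim\frac12\sqrt{\log_2r}$. For $0\le j\le m$ set
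$$
s_j=(4/5)^j\min(\alpha/2,\,1/20),\qquad
\xi_j=\sqrt{(1-\tfrac35s_j)^2-\tfrac9{25}}\in[0.76,\,0.8].
$$
Define points by $a_0=0$ and
$$
c_j^\pm=a_j+(\xi_j,\pm\tfrac35),\qquad a_{j+1}=a_j+(\xi_j+\tfrac35,\,0).
$$
For $0\le j\le m$, let $A_j$ consist of the $K^{4j}$ pixels nearest to $a_j$. Let $C_j^\pm$ consist of the $K^{4j+3}$ pixels nearest to $c_j^\pm$. These three clusters form *layer $j$*. The image is the union of the layers, and we put $A_{m+1}=\emptyset$.

Each cluster has at most $r$ pixels, so it lies within $O(r^{-1/2})=o(s_m)$ of its centre. For large $r$, the penalty between two pixels is as follows.

| Location of the two pixels | Penalty |
|---|---|
| the same cluster | greater than $0.9$ |
| $A_j$ and $C_j^\pm$ | between $0.59s_j$ and $0.61s_j$ |
| $C_j^\pm$ and $A_{j+1}$ | greater than $0.1$ |
| any other two clusters | $0$ |

Choose generic scores within one percent of $s_j$ on $A_j$, and within one percent of $0.7s_j$ on $C_j^\pm$. All scores are below $0.1$, so a stable configuration has at most one disc in each cluster. Moreover:

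(i) A ring in $A_{j+1}$ leaves both clusters $C_j^\pm$ empty. Indeed, the pixels of $A_{j+1}$ are better than theirs, and the penalty between them exceeds every score.

(ii) Suppose that during some period $A_{j+1}$ is empty and no clock in $A_j\cup A_{j+1}$ rings. Then a ring in $C_j^+$ leaves that cluster occupied for the rest of the period, and likewise for $C_j^-$. Indeed, when the best disc of the cluster is examined, any other disc of the cluster has already been removed. Its load is then at most $0.61s_j$.

(iii) If $C_j^+$ and $C_j^-$ are both occupied in a stable configuration, then $A_j$ is empty, since $1.18s_j>1.01s_j$.

**Emptying $A_j$.** Put $h_j=K^{-4j-1}$. For each time interval $I$ of length $h_j$ we construct an event $G_j(I)$ with three properties:

- it depends only on the rings during $I$ in $C_j^\pm$ and in the layers beyond $j$;
- its probability is at least $1-e^{-cK}\ge1/2$, where $c>0$ is an absolute constant and $r$ is large;
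- if it occurs and no clock in $A_j$ rings during $I$, then $A_j$ is empty at the end of $I$, whatever the initial stable configuration.

We use downward induction on $j$. Divide $I$ into $K^3$ windows of length $K^{-4j-4}$. Call a window *successful* if all of the following hold:

1. no clock in $A_{j+1}$ rings in it;
2. $G_{j+1}$ holds on its initial segment of length $h_{j+1}$;
3. both $C_j^+$ and $C_j^-$ have a ring in its second half.

For $j=m$ only the third condition is imposed. Let $G_j(I)$ be the event that some window is successful.

The three conditions concern disjoint sets of clocks. So a window is successful with probability at least
$$
e^{-10}\cdot\tfrac12\cdot\big(1-e^{-1/(2K)}\big)^2\ge cK^{-2}.
$$
Different windows are independent, which gives the required probability.

In a successful window, $A_{j+1}$ is empty throughout the second half, by the induction hypothesis. If no clock in $A_j$ rings during $I$, then (ii) and (iii) show that $A_j$ is empty at the end of that window. It stays empty until the end of $I$. This completes the induction.

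**The ratio.** Apply this to the stationary process with $I=(-h_j,0]$. A clock in $A_j$ rings during $I$ with probability at most $10/K$. Hence
$$
\pi(\gamma\cap A_j\ne\emptyset)\le10/K+e^{-cK}.
$$
For $j<m$, property (i) and Lemma 1 give $\pi(\gamma\cap C_j^\pm\ne\emptyset)\le10/K$. Summing the scores over the clusters and using (3),
$$
-\langle H\rangle_\pi\le O(s_0/K)+2s_m=O\big(s_0(4/5)^m\big).
$$
A single disc in $A_0$ gives $-\min H\ge0.99s_0$. The ratio is therefore at least a constant times $(5/4)^m$. For large $r$ this exceeds $\exp(c_1\sqrt{\log r})$ with a suitable $c_1>0$. $\square$
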